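# Global Minimization of Continuous Tame Functions in a Number of Trials Asymptotically Polylogarithmic in the Lipschitz ε-Constant

Claude

*Autonomous unpublished manuscript*

Every function continuous on a cube has a finite Lipschitz ε-constant $l(\varepsilon)$. Zabotin and Chernyshevskij proposed a minimization method that does not require this constant, but did not estimate its cost. We study the cost for tame functions, that is, functions definable in an o-minimal structure. These include the usual non-Lipschitz examples built from roots, $\arcsin x$ and $1/\ln x$. We construct one deterministic algorithm that only compares function values and has no a priori information. On every continuous tame function of $d$ variables it reaches accuracy $2\varepsilon$ after $\max\{n_0,\ln^{5d^2}(1+l(\varepsilon)/\varepsilon)\}$ trials, where $n_0$ depends on the function but not on $\varepsilon$. The modulus of continuity is arbitrary. We also prove three lower estimates for deterministic algorithms. The power of the logarithm cannot be less than one, even with exact function values. For $d\ge2$ it cannot be less than two if only comparisons are used. For $d\ge 2$, no prescribed rate faster than all powers of the number of trials is attainable on discontinuous tame functions, even if their sublevel sets contain balls as large as those of Lipschitz functions.

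Keywords: ε-Lipschitz functions, global minimization, o-minimal structures, comparison algorithms, rate of convergence

## Introduction

Let $X=[0;1]^d$, and let $|\cdot|$ denote the maximum norm. By [Vanderbei, 1999], for every continuous $f$ on $X$ and every $\varepsilon>0$ there is a least $l(\varepsilon)\ge0$ such that

$$|f(x)-f(y)|\le l(\varepsilon)|x-y|+\varepsilon,\qquad x,y\in X. \tag{1}$$

In [Zabotin, Chernyshevskij, 2019] this property was used to extend the algorithm of [Strongin, 1978] to continuous functions of one variable with unknown $l(\varepsilon)$. It is natural to ask how many trials (evaluations of $f$) such problems require.

A uniform grid needs about $(l(\varepsilon)/\varepsilon)^d$ trials. For Vanderbei's example $1/\ln x$ this is exponential in $1/\varepsilon$. However, the test problems of both papers have an additional property. A function is called *tame* if its graph is definable in an o-minimal expansion of the real field [van den Dries, 1998]. Tame functions include all those obtained by finitely many arithmetic operations, compositions, minima and maxima from real powers, $\exp$, $\ln$ and analytic functions restricted to compact boxes [van den Dries, Miller, 1994].

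We show that for continuous tame functions the power of $l(\varepsilon)/\varepsilon$ can asymptotically be replaced by a power of its logarithm (Proposition 1). We also show that some power of the logarithm is necessary, and that continuity cannot be replaced by a condition on the size of sublevel sets (Proposition 2).

The closest earlier guarantees concern partition methods with unknown smoothness [Jones et al., 1993; Munos, 2011; Bartlett et al., 2019]. The last of these works assumes a Hölder-type condition at the optimum. Its rate is nearly exponential if the number of nearly optimal cells of each size is bounded. The rate is polynomial if this number grows as a power of the inverse cell size, as it can along a ravine. Global optimization by comparisons is studied in [Malherbe, Vayatis, 2016].

Fast local methods are known for Lipschitz functions with subgradient information and additional growth and regularity conditions [Charisopoulos, Davis, 2022; Davis, Jiang, 2022]. The cost of certifying accuracy with a known Lipschitz constant is studied in [Bachoc et al., 2021; Zhao, 2026]. Our algorithm gives no certificate. It needs no Hölder condition, growth condition or derivatives, and the minimizer need not be isolated.

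We use three classical devices: nested one-dimensional search [Strongin, Sergeyev, 2000], time sharing among countably many procedures [Levin, 1973], and the resisting oracle [Nemirovski, Yudin, 1983].

## Description of the algorithm and its proof

Let $f_n$ be the least value found in the first $n$ trials, and let $f_*=\min_X f$. A *comparison algorithm* chooses each trial point using only the ordering, including ties, of the previous values. We extend $f$ to $\mathbb R^d$ by coordinatewise projection onto $X$.

The algorithm uses procedures $P_d,\dots,P_0$. The procedure $P_k(x,b,p,\tau)$ receives a point $x\in\mathbb R^k$, a depth $b\ge1$, a leniency parameter $p\in(0;1)$ and a tolerance $0<\tau<\min\{p,1-p\}$. It returns one of its trial points, which we identify with its value. The procedure $P_d$ makes one trial at $x$.

To build $P_{k-1}$ from $P_k$, put $K=d-k+1$ and take rational parameters

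$$v\in(-1;1)^{k-1},\qquad 0<\rho\le 1/100,\qquad 2\rho<p_0<1-2\rho. \tag{2}$$

For $\beta\ge1$ and $q\in(0;1)$ put

$$\mu(\beta,q)=\frac{\rho(2-q)}{\beta^2},\qquad s_0(q)=\frac{2-q}{40},\qquad s_1(q)=\frac{2+q}{4}.$$

A *state* is a point $(y,r,\beta)$ of the box $\Omega_b=[0;1]\times[e^{-Kb};1]\times[1;b]$. It determines the intervals

$$I_-=[y-3r;y-r],\qquad I_0=[y-r;y+r],\qquad I_+=[y+r;y+3r].$$

Two states are *$\sigma$-close* if $|\ln(r/r')|\le\sigma$, $|\beta-\beta'|\le\sigma$ and $|y-y'|\le\sigma\min\{r,r'\}$.

**Procedure $P_{k-1}(z,b,q,\tau)$.**

**Step 0.** Put $\sigma=\rho^2\tau$ and $N=\lceil1/\sigma\rceil$. The *nodes* of an interval are the midpoints of its $N$ equal parts. Form a net in $\Omega_b$ from the coarsest uniform grids, with endpoints, of mesh at most $\sigma/2$ in $\ln r$ and in $\beta$, and at most $\sigma r/2$ in $y$. Net states are *neighbours* if they are $3\sigma$-close.

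**Step 1 (estimates).** For given $y,r,\beta'$, compute $\hat u$ and $\hat w$ as follows. At the nodes $t$ of $I_-,I_0,I_+$ call

$$P_k\big((z+e^{-K\beta'}v,\ t),\ \beta',\ p,\ \rho\tau/(4\beta'^2)\big),$$

with $p=p_0-\mu(\beta',q)$ on $I_0$ and $p=p_0+\mu(\beta',q)$ on $I_\pm$. Let $\hat u$ be the $\lceil s_0(q)N\rceil$-th smallest value on $I_0$. Take the $\lceil s_1(q)N\rceil$-th smallest value on each of $I_\pm$, and let $\hat w$ be the lesser of the two.

**Step 2 (test).** Accept $(y,r,\beta)$ if $r\ge\rho(2-q)$, or if $\hat u<\hat w$ for at least $N(2-q)/2$ nodes $\beta'$ of $[\beta;\beta+\rho]$.

**Step 3 (search).** Start from the net states with $r=1$. Test all neighbours of accepted states, each once, until none remains untested.

**Step 4.** For each accepted state with $\beta=b$, compute $\hat u$ with $\beta'=b$. Return the least of these values.

**Algorithm A.**

*In:* the dimension $d$ and a means of comparing values of $f$.

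*Out:* at any time, the best trial point so far.

Enumerate all lists consisting of one triple (2) for each $k=1,\dots,d$. In round $i=1,2,\dots$ put $b=2^i$ and run $P_0(b,1/2,1/4)$ with each of the first $i$ lists. Interrupt any run after $b^{5d^2-2}$ trials.

REMARK 1. An inner search may find a narrow well by chance, so its output need not be a tame function of the outer variables. The leniency parameter encloses this output between two tame functions. Without a Hölder condition, a tiny change of the outer variables can also create a plateau that blocks the inner search. The offset $e^{-K\beta}v$ and the continuation in $\beta$ provide a route that avoids such plateaus.

**Proposition 1.** *Let $f:X\to\mathbb R$ be tame, not necessarily continuous, and let $x^*\in X$. There is $n_0=n_0(f,x^*)$ such that Algorithm A satisfies*

$$f_n\le\sup\big\{f(x):\ x\in X,\ |x-x^*|\le \exp(-n^{1/(5d^2)})\big\},\qquad n\ge n_0. \tag{3}$$

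*If $f$ is also continuous, then there is $n_0=n_0(f)$ such that, for every $\varepsilon>0$,*

$$f_n-f_*\le2\varepsilon\quad\text{whenever}\quad n\ge\max\big\{n_0,\ \ln^{5d^2}(1+l(\varepsilon)/\varepsilon)\big\}. \tag{4}$$

Every o-minimal expansion of the real field remains o-minimal after adding $\exp$ [Speissegger, 1999]. Fix such a structure in which $f$ and $\exp$ are definable. We use $C^1$ cell decomposition and the following standard facts [van den Dries, 1998].

- In a definable family, subsets of the line have a bounded number of components, and functions of one variable have a bounded number of intervals of monotonicity. In particular, the measure of a bounded subset of the line depends definably on the parameters.
- The connected component of a given point depends definably on the parameters. Indeed, each set in the family consists of boundedly many connected cells, and being joined by a chain of adjacent cells is a definable condition.

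Call $(b_0;\infty)\times U$ a *strip* if $U$ is a nonempty open box.

**Lemma 1.** *Let $a(\beta,\xi)$ be definable on a strip, with $0\le a\le K\beta$. On some smaller strip, $a$ is $C^1$, $|\partial_\beta a|\le K+1$, and $|\partial_{\xi_i}a|\le\beta^{3/2}$ for all $i$.*

**Proof.** In any finite definable partition of a strip, some part contains a strip. To see this, take a cell decomposition with $\beta$ as the last variable, and restrict the top cell over an open base cell to a small box.

We may therefore assume that $a$ is $C^1$ and that each required inequality holds everywhere or fails everywhere. If one fails, the corresponding derivative has constant sign. Integration along a ray in $\beta$, or along a fixed segment in $\xi_i$, then contradicts $0\le a\le K\beta$ for large $\beta$. □

Put $\theta(b)=\sup\{f(x):|x-x^*|\le e^{-b}\}$.

**Lemma 2.** *Let $f$ be bounded. The parameters (2) can be chosen so that for each $k=d,\dots,0$, with $j=d-k$, there is a bounded definable function $G_k(x,b,p)$, nonincreasing in $p$, with these properties:*

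1. *$G_k(x,b,p+\tau)\le P_k(x,b,p,\tau)\le G_k(x,b,p-\tau)$;*
2. *$P_k$ makes at most $Cb^{5j^2-3j}\tau^{-5j}$ trials, where $C$ does not depend on its arguments;*
3. *for all sufficiently large $b$, we have $G_k(x,b,p)\le\theta(b)$ for all $p$ and all $x$ with $|x-(x_1^*,\dots,x_k^*)|\le e^{-(j+1)b}$.*

**Proof.** Take $G_d=f$. Suppose $G_k$ is given, and note that $K=j+1$. Properties 1 and 2 for $k-1$ will hold for all $v,p_0$ and all small $\rho$. We choose $v$ and $p_0$ when proving property 3.

*Construction.* For a bounded definable function $H$, an interval $I$ and $s\in(0;1)$, define the quantile

$$Q(H,I,s)=\min\{h:\ \operatorname{mes}\{t\in I:H(t)\le h\}\ge s\operatorname{mes}I\}.$$

Suppressing the dependence on $z$, put

$$H_{\beta,p}(t)=G_k\big((z+e^{-K\beta}v,t),\beta,p\big),$$

$$u_q(y,r,\beta)=Q\big(H_{\beta,\,p_0-\mu(\beta,q)},I_0,s_0(q)\big),$$

$$w_q(y,r,\beta)=\min_\pm Q\big(H_{\beta,\,p_0+\mu(\beta,q)},I_\pm,s_1(q)\big).$$

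Thus $u_q$ is nonincreasing and $w_q$ is nondecreasing in $q$.

Call a state *$q$-active* if $r\ge\rho(2-q)$ or

$$\operatorname{mes}\{\beta'\in[\beta;\beta+\rho]:\ u_q(y,r,\beta')<w_q(y,r,\beta')\}\ge\rho(2-q)/2. \tag{5}$$

Let $C_q$ be the connected component of the $q$-active states in $\Omega_b$ that contains the face $r=1$. Define

$$G_{k-1}(z,b,q)=\inf\{u_q(y,r,b):(y,r,b)\in C_q\}.$$

This function is bounded, definable and nonincreasing in $q$.

Let $m$ bound the number of components of the sublevel sets of $H_{\beta,p}$ and of the set in (5). Let it also bound the number of points needed to divide the line into open intervals of monotonicity of $H_{\beta,p}$. We regard $v,p_0,\rho$ as parameters of these definable families, so $m$ does not depend on them. Require $m\rho^2\le1/160$.

*Property 1.* For a set with at most $m$ components, its relative measure in an interval and its fraction of the nodes differ by at most $m/N\le\tau/160$. The tolerance in Step 1 equals the change in $\mu$ caused by changing $q$ by $\tau/4$. The induction hypothesis therefore gives

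$$u_{q+\tau/4}\le\hat u\le u_{q-\tau/4},\qquad w_{q-\tau/4}\le\hat w\le w_{q+\tau/4}. \tag{6}$$

Applying the same node estimate to the sets in (5), we obtain

$$(q-\tau/2)\text{-active}\ \Longrightarrow\ \text{passes Step 2}\ \Longrightarrow\ (q+\tau/2)\text{-active}. \tag{7}$$

Now take two $3\sigma$-close states, with first coordinates $(y,r)$ and $(y',r')$. The relative measures of any measurable set in their corresponding intervals differ by at most $20\sigma<\tau/80$. Hence, for every $\beta'$ and every $q'\in(0;1-\tau/2)$,

$$u_{q'+\tau/2}(y',r',\beta')\le u_{q'}(y,r,\beta'),\qquad w_{q'+\tau/2}(y',r',\beta')\ge w_{q'}(y,r,\beta'). \tag{8}$$

The interval in (5) moves by at most $3\sigma<\rho\tau/4$, and $r'\ge(1-3\sigma)r$. Consequently,

$$\text{a state }3\sigma\text{-close to a }q'\text{-active state is }(q'+\tau/2)\text{-active}. \tag{9}$$

Every point of the segment joining two neighbours is $3\sigma$-close to its endpoints. By (7) and (9), all states accepted in Step 3 lie in $C_{q+\tau}$. Together with (6), this proves the lower bound in property 1.

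Conversely, consider the net states that are $\sigma$-close to some point of $C_{q-\tau}$. They pass the test by (9) and (7). The closed sets of states $\sigma$-close to them cover the connected set $C_{q-\tau}$. If two of these closed sets meet, the corresponding net states are neighbours. Thus these net states form a connected graph containing a state with $r=1$, and Step 3 reaches all of them.

Every state with $\beta=b$ is $\sigma$-close to a net state with $\beta=b$. The upper bound now follows from (6) and (8).

*Property 2.* Suppose $\hat u<\hat w$ at $(y,r,\beta')$. By (6) and monotonicity in $p$, there are $t_0\in I_0$ and $t_\pm\in I_\pm$ such that

$$H_{\beta',p_0}(t_0)<\min\{H_{\beta',p_0}(t_-),H_{\beta',p_0}(t_+)\}.$$

Hence $[y-3r;y+3r]$ contains one of the at most $m$ division points of $H_{\beta',p_0}$. For fixed $r,\beta'$ this is possible for only $O(1/\sigma)$ net values of $y$.

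An accepted state with $r<\rho$ has this property for at least half of the nodes $\beta'$. Counting the pairs $(y,\beta')$ shows that there are $O(1/\sigma)$ accepted states for each such $(r,\beta)$. If $r\ge\rho$, the entire grid in $y$ has $O(1/\sigma)$ points, since $\rho$ is fixed.

There are $O(b^2/\sigma^2)$ pairs $(r,\beta)$, and each state has boundedly many neighbours. A test uses at most $3N^2$ calls. So $P_{k-1}$ calls $P_k$ at most $O(b^2\tau^{-5})$ times, with depth at most $2b$ and tolerance at least $\rho\tau/(16b^2)$. The number of trials is

$$O\big(b^2\tau^{-5}\cdot b^{5j^2-3j}(b^2/\tau)^{5j}\big)=O\big(b^{5(j+1)^2-3(j+1)}\tau^{-5(j+1)}\big).$$

*Property 3.* Write $(x_1^*,\dots,x_k^*)=(z^*,y^*)$. For $v'\in(-1;1)^{k-1}$ and $p\in(0;1)$ put

$$A(\beta,v',p)=\{t:\ G_k((z^*+e^{-K\beta}v',t),\beta,p)\le\theta(\beta)\}.$$

For large $\beta$, the induction hypothesis shows that this set contains all $t$ with $|t-y^*|\le e^{-K\beta}$. Therefore

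$$R(\beta,v',p)=\max\{r\in(0;1]:\ \operatorname{mes}(A(\beta,v',p)\cap[y^*-r;y^*+r])\ge r/6\}$$

is a definable function with $0\le-\ln R\le K\beta$.

Apply Lemma 1 to $-\ln R$. Choose a rational point $(v,p_0)$ in the resulting box, and put $r(\beta)=R(\beta,v,p_0)$. The derivative bounds give a number $b_1$, independent of $\rho$, such that

$$1/1.01\le R(\beta',v',p)/r(\beta)\le1.01 \tag{10}$$

whenever $(K+1)\rho\le0.004$ and

$$b_1\le\beta\le\beta'\le\beta+\rho,\qquad |v'-v|\le e^{K+1-\beta'},\qquad |p-p_0|\le2/\beta'^2.$$

Indeed, changing $(v,p_0)$ to $(v',p)$ changes $\ln R$ by $O(\beta'^{-1/2})$. Changing $\beta$ to $\beta'$ changes it by at most $0.004$. Fix $\rho$ satisfying all the preceding requirements and also $2\rho\le r(b_1)$.

Let $b\ge b_1$, $|z-z^*|\le e^{-(K+1)b}$, $\beta\in[b_1;b]$ and $\beta'\in[\beta;\beta+\rho]$. Then

$$z+e^{-K\beta'}v=z^*+e^{-K\beta'}v',\qquad\text{where } |v'-v|\le e^{K+1-\beta'}.$$

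Thus (10) applies with $p=p_0\pm\mu(\beta',q)$, and $A=A(\beta',v',p)$ is the sublevel set $\{H_{\beta',p}\le\theta(\beta')\}$.

Consider the state $(y^*,r,\beta)$ with $r=r(\beta)$. By (10),

$$\operatorname{mes}(A\cap I_0)\ge r/6.06-0.02r>r/10.$$

Hence $u_q(y^*,r,\beta')\le\theta(\beta')$ for every $q$.

If $r>1/3$, the state is active by definition. Otherwise $R(\beta',v',p)<3r\le1$, and maximality of $R$ gives $\operatorname{mes}(A\cap[y^*-3r;y^*+3r])<r/2$. The relative measure of $A$ in each of $I_\pm$ is then less than $1/4$. So $w_q(y^*,r,\beta')>\theta(\beta')$ for every $\beta'\in[\beta;\beta+\rho]$, and the state is again $q$-active.

The continuous path $\beta\mapsto(y^*,r(\beta),\beta)$, $b_1\le\beta\le b$, therefore consists of $q$-active states of $\Omega_b$. It starts in the set $r\ge2\rho$, so it lies in $C_q$. Its endpoint gives $G_{k-1}(z,b,q)\le\theta(b)$. □

**Proof of Proposition 1.** Replacing $f$ by $f/(1+|f|)$ changes neither the trials nor assertion (3). We may thus assume that $f$ is bounded.

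In every sufficiently late round, Algorithm A runs the list supplied by Lemma 2. This run needs $O(b^{5d^2-3d})$ trials, so it is not interrupted. It returns a value at most $G_0(b,1/4)\le\theta(b)$.

The rounds up to depth $b$ use $O(b^{5d^2-2}\ln b)$ trials in total. For large $n$, a round with $b\ge n^{1/(5d^2)}$ has therefore been completed. This proves (3).

For continuous $f$, let $x^*$ be a global minimizer. By (1) and (3), $f_n-f_*\le l(\varepsilon)\exp(-n^{1/(5d^2)})+\varepsilon$, which gives (4). □

REMARK 2. Estimate (3) gives convergence as soon as $f$ is continuous at one global minimizer. It also allows us to approximate $l(\varepsilon)$ for a continuous tame $f$. This constant is the maximum over $X\times X$ of the continuous tame function $\max\{|f(x)-f(y)|-\varepsilon,0\}/|x-y|$, taken to be zero on the diagonal.

## Lower estimates

**Proposition 2.** *Fix a deterministic algorithm. In parts (a) and (c) it may use exact real values of the function in any way.*

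*(a) For $d\ge1$ there is a tame Lipschitz function such that $f_n-f_*\ge\exp(-n\ln^2n)$ for infinitely many $n$.*

*(b) If $d\ge2$ and the algorithm uses only comparisons, there is a tame Lipschitz function such that $f_n-f_*\ge\exp(-\sqrt n\,\ln^2n)$ for infinitely many $n$.*

*(c) Let $d\ge2$, and let $\delta_n>0$ satisfy $n^M\delta_n\to0$ for every $M$. There is a tame lower semicontinuous function such that $f_n-f_*\ge\delta_n$ for infinitely many $n$, although $\{f\le f_*+\varepsilon\}$ contains a ball of radius $\varepsilon/8$ for all small $\varepsilon$.*

For a Lipschitz function $l(\varepsilon)$ is bounded. Parts (a) and (b) therefore exclude exponents below one and two, respectively, in an estimate of the form (4). In particular, no deterministic comparison algorithm converges linearly on all tame Lipschitz functions of two variables. Part (c) shows that the fixed centre of the balls in (3) is essential.

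We use the following theorem of [Rolin et al., 2003]. Let $1\le M_0\le M_1\le\dots$, let $M_i/i!$ be logarithmically convex, and let $\sum M_{i-1}/M_i=\infty$. Consider all smooth functions on $[-1;1]$ whose $i$-th derivatives are bounded by $M_i$ for every $i$. Their restrictions to $[-1/2;1/2]$ are definable in one o-minimal structure. As before, we may add $\exp$ to it.

Write $\|g\|_\kappa$ for the maximum of the absolute values of the derivatives of orders $0,\dots,\kappa$ on $[-1;1]$.

**Lemma 3.** *Suppose pairs of polynomials $g^0=0,g^1,g^2,\dots$ are chosen successively. After $g^j$ is chosen, one can prescribe an integer $\kappa_{j+1}\ge1$ so that the following holds. If $\|g^{j+1}-g^j\|_{\kappa_{j+1}}\le2^{-j-3}$ for all $j$, then the limit $g=(g_1,g_2)$ satisfies $\|g\|_1\le1/4$, and its restriction to $[-1/2;1/2]$ is definable in an o-minimal structure with $\exp$.*

**Proof.** Choose nondecreasing numbers $B_j\ge1+\sup_\kappa\|g^j\|_\kappa$. Put $\kappa_0=0$, and choose $\kappa_{j+1}$ so that

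$$\sum_{\kappa_j<i\le\kappa_{j+1}}\frac1{iB_j}\ge1.$$

Put $M_0=1$ and $M_i=iB_jM_{i-1}$ for $\kappa_j<i\le\kappa_{j+1}$. This sequence satisfies the hypotheses of the cited theorem. The limit $g$ is smooth, and for these $i$ we have $\|g\|_i\le B_j\le M_i$. □

**Proof of Proposition 2.** It suffices to take $d=1$ in (a) and $d=2$ in (b) and (c), since the function may ignore further variables. Put

$$\psi(t)=\frac{\operatorname{sign}t}{\ln(e^2/|t|)},\qquad T(x)=|x-c|\,e^{g_1(\psi(x-c))},\qquad \varphi(x)=\tfrac12+g_2(x/2),$$

where $\psi(0)=0$ and $c\in[1/4;3/4]$. If $\|g\|_1\le1/4$, then $T$ is Lipschitz and $|x-c|/2\le T(x)\le2|x-c|$.

For $0<t\le2$ let $h(t)=s^{-s}$ with $s=\ln(e^2/t)$, and let $h(0)=0$. This function is increasing and Lipschitz. Our examples have the following forms:

- (a) $f(x)=T(x)$;
- (b) $f(x,y)=\max\{|y-\varphi(x)|,\ h(T(x))\}$;
- (c) $f(x,y)=e^{-1/x}$ if $|y-\varphi(x)|\le e^{-1/x}$, and $f(x,y)=1$ otherwise, with $e^{-1/0}=0$.

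They have the stated regularity, and $f_*=0$. In (c), the required ball is centred on the graph of $\varphi$ at $x=1/\ln(1/\varepsilon)-\varepsilon/8$.

*Stages.* Starting from $c=1/2$ and $g=0$, we construct $c$ and $g$ while answering the trials. A stage starts with a number $c_0$, a pair of polynomials reproducing all earlier answers, and the order $\kappa$ prescribed by Lemma 3.

The stage depends on a large number $a$. As $a\to\infty$, it changes $c$ by $o(1)$ and changes $g$ by a smooth function of norm $\|\cdot\|_\kappa=o(1)$. It preserves the earlier answers and gives further answers that satisfy the required estimate.

At the end of the stage we approximate $g$ in $\|\cdot\|_\kappa$ by polynomials with the same values at the finitely many arguments used in the trials. We take $a$ large enough for Lemma 3 to apply and for the changes of $c$ to sum to at most $1/4$. The limit function is then tame. In (a) and (b) the functions converge pointwise, so the limit reproduces all answers. It remains to describe one stage in each case.

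Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1/2;1/2]$ and to $0$ outside $(-1;1)$.

*Moving the centre.* Put

$$\zeta=a^{-2\kappa-2},\qquad m=\Big\lfloor\frac a{(2\kappa+3)\ln a}\Big\rfloor,\qquad r_i=e^{-a}(\zeta/2)^{i-1}.$$

Then $r_{m+1}\ge e^{-2a}$. We allow at most $m$ shifts $c_i=c_{i-1}+\Delta_i$ with $|\Delta_i|\le\zeta r_i$. If $T_0$ is the function at the start of the stage, we replace it by

$$T(x)=T_0\Big(x-\sum_i\Delta_i\chi_i(x)\Big),\qquad \chi_i(x)=\chi\Big(\frac{x-c_{i-1}}{r_i}\Big).$$

Let us check that this is an admissible change. Let $c$ be the last centre, and write $t=x-c=\pm e^{2-s}$. The argument of $T_0$ equals $c_0+t(1+E)$, where

$$E=\sum_i\Delta_i(1-\chi_i(x))/t.$$

The $i$-th term vanishes for $|t|\le r_i/4$, and $\chi_i$ vanishes for $|t|\ge2r_i$. Hence $E$ and its derivatives in $s$ up to order $\kappa$ are $O(m\zeta)$. Also $E=0$ for $s\ge3a$. The new $T$ has the required form, with

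$$g_1^{\rm new}(\pm1/s)=\ln(1+E)+g_1^{\rm old}\Big(\frac{\pm1}{s-\ln(1+E)}\Big),\qquad s\ge1.$$

This function coincides with $g_1^{\rm old}$ near zero. Each differentiation with respect to $1/s$ costs a factor $O(a^2)$, so

$$\|g_1^{\rm new}-g_1^{\rm old}\|_\kappa=O(m\zeta a^{2\kappa})=o(1).$$

After $i$ shifts, call $x$ *frozen* if $|x-c_i|\ge r_{i+1}$. A frozen point remains frozen, its value $T(x)$ no longer changes, and $T(x)\ge e^{-2a}/2$. Given any $x$, a shift of length $\zeta r_i=2r_{i+1}$ directed away from $x$ freezes all points within $e^{-2a}$ of $x$.

In (a) and (b) each stage ends with $c$ different from all trial abscissas. For large $a$, the earlier abscissas are therefore frozen from the start of the next stage.

*Part (a).* Freeze each of the next $m$ trial points before answering it. If $n$ is the total number of trials, then

$$f_n\ge e^{-2a}/2\ge\exp(-n\ln^2n)$$

for large $a$.

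*Perturbing the ravine.* In (b) and (c) we add to $\varphi$ a finite sum

$$\ell^{\kappa+1}\sum_\nu\xi_\nu\chi(x/\ell-\nu), \tag{11}$$

where the $\nu$ are integers and the $\xi_\nu$ are independent and uniform on $[0;1]$. This changes $g_2$ by $O(\ell)$ in $\|\cdot\|_\kappa$.

Suppose the sum contains the integer $\nu(x)$ nearest to $x/\ell$. Conditionally on all variables other than $\xi_{\nu(x)}$,

$$\Pr\{|y-\varphi(x)|\le\eta\}\le2\eta\,\ell^{-\kappa-1}. \tag{12}$$

Moreover, $\xi_{\nu(x)}$ does not affect $\varphi$ at distance $2\ell$ or more from $x$.

*Part (b).* Put $\ell=e^{-3a}$, $\eta=a^{-a}$ and $n=\lfloor ma/5\rfloor$. Use (11) with $|\nu\ell-c_0|\le2e^{-a}$. For large $a$ this does not affect earlier trials.

Call $(x,y)$ a *hit* if $|x-c_0|\le e^{-a}$ and $|y-\varphi(x)|\le\eta$. On this interval of abscissas, $h(T(x))\le\eta$ for every admissible sequence of shifts. Outside it, $T$ is unchanged. Thus the value at a point that is not a hit does not depend on the shifts.

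The first $n$ trial points of a comparison algorithm form one of at most $(2n)^n$ fixed sequences. Each sequence has at most $2^n$ subsets. By (12), any $m$ fixed points whose abscissas are pairwise at least $2\ell$ apart are all hits with probability at most $a^{-am/2}$. Since $4n\le a^2$,

$$(4n)^n a^{-am/2}\le a^{2am/5-am/2}<1.$$

We can therefore fix $\varphi$ so that no possible sequence contains $m$ hits separated in this way.

Now answer the trials up to number $n$. Call a hit *new* if its abscissa is at least $2\ell$ from those of all earlier new hits. Before answering a new hit, make a shift that freezes its $e^{-2a}$-neighbourhood. Fewer than $m$ shifts are needed, and every hit is frozen when it is answered. Use one more shift to make $c$ different from all trial abscissas.

Every trial either has a frozen abscissa or has value greater than $\eta$. Hence, for large $a$,

$$f_n\ge\min\{\eta,h(e^{-2a}/2)\}\ge e^{-3a\ln a}.$$

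Since $n$ has order $a^2/\ln a$, this exceeds $\exp(-\sqrt n\ln^2n)$ for large $a$.

*Part (c).* Here a hit is a trial with value less than $1$. Put $\ell=e^{-a/(2\kappa+2)}$ and use (11) with $0\le\nu\ell\le1/a$. All earlier hits have positive abscissas, so they are unaffected for large $a$. Earlier misses satisfy strict inequalities and remain misses. We make all later changes small enough that this also holds in the limit.

Put $n=\lfloor1/(4a\ell)\rfloor$ and $z_i=1/a-2i\ell$, so that $z_n\ge1/(2a)$. Consider an auxiliary oracle that answers trial $i$ truthfully if its abscissa exceeds $z_i$, and answers $1$ otherwise.

With this oracle, trial $i$ is determined by the variables $\xi_\nu$ with $\nu\ell>z_i+\ell$. If its abscissa is $x\le z_i$, then $\xi_{\nu(x)}$ is not among them. By (12), the answer is wrong with probability at most $2e^{-a/2}$.

Since $2ne^{-a/2}<1$, some choice of the $\xi_\nu$ makes all $n$ answers correct. For this choice every hit has abscissa greater than $1/(2a)$. Therefore, for large $a$,

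$$f_n\ge e^{-2a}\ge n^{-4\kappa-6}\ge\delta_n.\qquad\square$$

EXAMPLE. Consider the tame functions whose modulus of continuity is $O(1/\ln(1/\delta))$, as for Vanderbei's function $1/\ln x$. One of them is

$$f(x,y)=|\psi(y-\sin x)|+|x-1/\sqrt2|.$$

Its $\varepsilon$-sublevel set has area at most $2e^{2-1/\varepsilon}$, so uniform random search needs exponentially many trials.

Throughout this class $\ln(1+l(\varepsilon)/\varepsilon)=O(1/\varepsilon)$, and Algorithm A needs $O(\varepsilon^{-5d^2})$ trials. Conversely, composing the functions of Proposition 2(a) and (b) with $t\mapsto\psi(t/2)$ gives functions in the same class. Along a sequence $\varepsilon\to0$ they require at least $\varepsilon^{-1+o(1)}$ trials with exact values and, for $d\ge2$, at least $\varepsilon^{-2+o(1)}$ trials with comparisons.

REMARK 3. We have not determined the optimal exponent in (4), nor whether it must grow with $d$. We give no bound on $n_0$ and do not propose Algorithm A as a practical method. A stopping rule valid for all continuous tame functions is impossible, because finitely many trials cannot exclude a narrow additional well.
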